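# On the bandwidth needed for distributed event-triggered control with collisions and drifting clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the small-gain approach to distributed event-triggered control, each of $N$ subsystems decides from its own state when to use a shared medium. We determine how fast this medium must be if overlapping packets are lost. The triggers are arbitrary deterministic rules with memory and with a clock whose rate may be off by $\rho$. They neither listen to the medium nor receive acknowledgments, and the controllers use a zero order hold. We consider the class of all interconnections with a given linear growth bound and given linear gains satisfying a small-gain condition, the error gain being sufficiently large. For large $N$ and $N^{-2+\varepsilon}\le\rho\le N^{-\varepsilon}$, a bandwidth of order $\sqrt\rho\,N^2$ is necessary and sufficient to stabilize this class. A fixed schedule attains the bound. For the same class, triggers without a timer fail at every bandwidth if $N\ge3$. Transients bounded independently of $N$ require a bandwidth of order at least $N^2$ for every $\rho>0$.

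## 1 Introduction

We study interconnected systems whose controllers are updated through one common channel. Event-triggering [14] is meant to relieve such a channel by transmitting only when an error has become large. De Persis, Sailer and Wirth [6] combined this idea with the small-gain theorem of [5]. They obtained triggers which each subsystem evaluates from its own state alone, under a gain condition that places no restriction on the number of subsystems. They assume that every packet arrives, and they leave collisions between independently triggered transmissions for future work.

Later work on such triggers has concentrated on the time between two transmissions of one sensor. Several common triggers have no positive lower bound on this time [3]. A bound can be enforced by local timers [15] or by threshold updates from a central node [9]. This does not keep different sensors apart. Scheduling protocols as in [11] do, but they presuppose coordinated access. Collisions between event-triggered loops have been analyzed in stochastic models of particular access mechanisms, see e.g. [2, 12].

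The closest worst-case results concern the collision channel without feedback of Massey and Mathys [8], in which the users' clocks have unknown constant offsets. If each of $N$ users is to deliver a packet in every period, then the shortest possible period is quadratic in $N$ [13], see also [16]. Randomized access is studied in [4, 18]. These results do not tell us what stability requires. A stable system tolerates occasional bad periods, a trigger may react to its state, and real clock offsets are not constant.

In this paper we determine how far the architecture of [6] can be carried on a channel with collisions. Let $\delta$ be the duration of a packet, so that $1/\delta$ is the bandwidth, and let $\rho$ bound the error in the clock rates. A scheme has to stabilize every system with given linear gains and a given linear growth bound. Its rules are deterministic and have no information from the channel. We prove the following, where the three negative statements require a sufficiently large error gain.

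- For large $N$ and $N^{-2}\log^4N\le\rho\le1/2$, every stabilizing scheme needs $1/\delta\ge c\sqrt\rho\,N^2$ (Theorem 1).
- For $N\ge3$, no scheme without timers is stabilizing at any bandwidth (Theorem 2). This covers every choice of the static triggering functions $T_i(x_i,e_i)$ of [6].
- For any $\rho>0$, a bound on transients which is independent of $N$ requires a bandwidth of order at least $N^2$ (Theorem 3).
- For large $N$ and $N^{-2+\varepsilon}\le\rho\le N^{-\varepsilon}$, a fixed schedule stabilizes as soon as $1/\delta\ge C\sqrt\rho\,N^2$ (Theorem 4).

In this last range of $\rho$, looking at the state therefore saves at most a constant factor in worst-case bandwidth. The optimal order lies strictly between the linear cost of round robin with perfect clocks and the quadratic cost of guaranteed delivery.

Several ingredients are borrowed. The blocking argument for Theorem 3 is adapted from those used for protocol sequences [13]. The layered allocation in Lemma 2 is inspired by [1]. The polynomial digit sets in Lemma 4 are a standard device [7, 10], and the balance of good and bad intervals in Theorem 4 is familiar from switched systems [17].

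Sections 2 and 3 describe the systems and the triggering schemes. Section 4 introduces the example behind all the lower bounds, which are proved in Section 5. The matching schedule is constructed in Section 6. Three combinatorial lemmas are proved in the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm and for the cardinality of a finite set. For $x=(x_1,\dots,x_N)$ we set $\|x\|=\max_i|x_i|$. Logarithms are natural. A set of reals is $\delta$-separated if any two of its points are at least $\delta$ apart.

## 2 Preliminaries

As in [6], consider
$$\dot x_i=f_i(x,g_i(\hat x))=:F_i(x,e),\qquad e=\hat x-x,\qquad i=1,\dots,N, \tag{1}$$
where $x_i\in\mathbb R^{n_i}$ and $\hat x$ is the information held by the controllers. Fix constants $\gamma\in(0,1)$, $\eta>0$ and $L\ge1$, which do not depend on $N$.

**Assumption 1.** The maps $F_i$ are locally Lipschitz and satisfy
$$|x_i|\ge\max\Big\{\gamma\max_{j\ne i}|x_j|,\ \eta\|e\|\Big\}\ \Rightarrow\ x_i^\top F_i(x,e)\le-|x_i|^2, \tag{2}$$
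$$|F_i(x,e)|\le L(\|x\|+\|e\|). \tag{3}$$

The class of all such systems is denoted by $\mathcal S_N$.

**Remark 1.** Condition (2) is Assumption 1 of [6] with $V_i=|x_i|^2$, $\mu_i=\max$, $\gamma_{ij}(r)=\gamma^2r$ for $j\neq i$, and $\eta_{ij}(r)=\eta^2r^2$. The small-gain Assumption 2 of [6] holds with $\sigma_i(r)=r$ and $\varphi_{ij}(r)=\gamma^2r$. On an ideal channel, the single trigger $\eta|e_i|\ge\gamma|x_i|$ therefore makes $V=\|x\|^2$ decrease for every system in $\mathcal S_N$ and every $N$, up to a possible Zeno time.

## 3 Event-triggered control over a shared medium

A *clock with drift* $\rho\in[0,1/2]$ is an absolutely continuous function $\theta:\mathbb R_+\to\mathbb R_+$ with $\theta(0)=0$ and $|\theta'-1|\le\rho$ almost everywhere. Here $\theta(s)$ is the real time at which the clock shows the local time $s$. Subsystem $i$ has a clock $\theta_i$ and observes the path $y_i=x_i\circ\theta_i$.

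A *triggering rule* assigns to each continuous path $y$ a set $S(y)\subset\mathbb R_+$ of local sending times. It is causal, meaning that $S(y)\cap[0,s]$ depends only on $y|_{[0,s]}$. A *scheme* consists of $N$ rules $S_1(\cdot),\dots,S_N(\cdot)$, which may depend on $N,\rho,\delta,\gamma,\eta,L$.

For each $s\in S_i(y_i)$, subsystem $i$ starts a packet at the real time $t=\theta_i(s)$. If any other packet starts in $(t-\delta,t+\delta)$, the packet is lost. Otherwise it is delivered at time $t+\delta$, and $\hat x_i$ is set to $x_i(t)$. Between deliveries $\hat x$ is constant, and $\hat x(0)=x(0)$. The delivery times are $\delta$-separated, so causality and (3) give a unique solution on $\mathbb R_+$.

**Definition 1.** A scheme is *stabilizing* if, for every system in $\mathcal S_N$, all clocks with drift $\rho$ and every initial state, finitely many packets are sent in bounded time and $x(t)\to0$. The infimum of $1/\delta$ over those $\delta$ for which a stabilizing scheme exists is denoted by $B(N,\rho)$.

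**Definition 2.** A rule is *timer-free* if $S(y\circ\phi)=\phi^{-1}(S(y))$ for every path $y$ and every increasing homeomorphism $\phi$ of $\mathbb R_+$.

The real sending times of a timer-free rule do not depend on the clock.

**Remark 2.**

- All three schemes of [6] are schemes in this sense. Since there are no acknowledgments, a subsystem computes its error from the last value it has sent.
- The rules in Theorems 3 and 5 of [6] are timer-free. The parsimonious rule in Theorem 7 of [6] uses the clock to form a difference quotient.
- The clocks start in perfect agreement, so a scheme is free to attempt round robin.

## 4 A nonlinear example

For the lower bounds the errors must have a sufficiently strong effect. No attempt is made to optimize the constant in the following condition.

**Assumption 2.** $\gamma\eta\ge e^{25}$ and $L\ge\eta$.

The coupling gain $\gamma$ may still be arbitrarily small. Let $\theta_1,\dots,\theta_{N-1}$ be smooth functions with
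$$\theta_i(0)=0,\qquad \theta_i'\ge\tfrac12,\qquad|\theta_i(s)-s|\le2 . \tag{4}$$
Put $\lambda_i(\xi)=1/\theta_i'(\log\max\{\xi,1\})\in(0,2]$, and consider the scalar subsystems
$$\begin{aligned}\dot x_i&=-2x_i+\min\{(2+\lambda_i(x_i))|x_i|,\ \gamma|x_N|\},\qquad i<N,\\ \dot x_N&=-2x_N+\eta\max_{j<N}|x_j-\hat x_j| .\end{aligned} \tag{5}$$
The controller of subsystem $N$ uses the received values to cancel the influence of the other subsystems.

The right-hand side of (5) is locally Lipschitz. Under the premise of (2), the second term of the $i$th equation is at most $|x_i|$, so (2) holds. Condition (3) holds because $L\ge\eta\ge3$. Hence (5) belongs to $\mathcal S_N$.

Fix a scheme, let $y_*(s)=e^s$, and write $S_i=S_i(y_*)$ for $i<N$. The interval $I_n=[2n,2n+1)$ is called *round* $n$. We say that subsystem $v<N$ is *blocked in round* $n$ if for each $s\in S_v\cap I_n$ there is a pair $(j,s')\ne(v,s)$ with
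$$j<N,\qquad s'\in S_j,\qquad|\theta_j(s')-\theta_v(s)|<\delta .$$
In particular, $v$ is blocked if $S_v\cap I_n$ is empty.

The next lemma shows that the system diverges as long as some subsystem is blocked in each round. The blocked subsystem may change from round to round.

**Lemma 1.** *Let Assumption 2 and (4) hold, and use the $\theta_i$ as clocks, with $\theta_N=\mathrm{id}$. Suppose that some subsystem is blocked in each round $n$ with $n_0\le n<n_1$, where $n_0\le n_1\le\infty$. Put $t_0=2n_0+3$. Then the solution of (5) with $x_i(0)=1$ for $i<N$ and $x_N(0)=5\gamma^{-1}e^{3t_0+2}$ satisfies*
$$x_i(t)=\exp\theta_i^{-1}(t)\ge e^{t-2}\qquad(i<N,\ \ t\le2n_1+3),$$
*and $\|x(t_0)\|\le\eta e^{t_0+2}$.*

*Proof.* Let $t^*\le\infty$ be the first time at which $\gamma x_N(t)=4e^{t+2}$. Since $x_N(t)\ge e^{-2t}x_N(0)$, we have $t^*>t_0$.

The function $\xi=\exp\theta_i^{-1}$ satisfies $\dot\xi=\lambda_i(\xi)\xi$ and $e^{t-2}\le\xi\le e^{t+2}$. For $t\le t^*$ we thus have $(2+\lambda_i(\xi))\xi\le\gamma x_N$, so $\xi$ solves the $i$th equation of (5). By uniqueness $x_i=\xi$ up to time $t^*$. Until then subsystem $i$ observes $y_*$, and by causality it sends at the times $\theta_i(S_i)$.

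Suppose that $t^*<2n_1+3$. Choose $n$ with $2n+3\le t^*<2n+5$. Then $n_0\le n<n_1$, so some $v$ is blocked in round $n$. The interval $J=\theta_v([2n+\frac12,2n+1))$ has length at least $1/4$ and lies in $[2n-2,2n+3]$. No packet of $v$ with local sending time in $I_n$ is delivered by time $t^*$. Hence on $J$ we have $\hat x_v\le e^{2n}$ and $x_v-\hat x_v\ge e^{2n}/2$. Variation of constants gives
$$\gamma x_N(t^*)\ge\gamma\eta\cdot\tfrac14\cdot\tfrac12e^{2n}\cdot e^{-14}\ge\tfrac18e^{t^*+6}>4e^{t^*+2},$$
a contradiction. This proves the first claim.

On $[0,t_0]$ we have $0<\hat x_j\le x_j\le e^{t+2}$ for $j<N$. Therefore
$$x_N(t_0)\le(5/\gamma+\eta/3)e^{t_0+2}\le\eta e^{t_0+2},$$
and the second claim follows. ∎

## 5 Main results

By Lemma 1 it remains to choose clocks which block the fixed sets $S_i$. We use the following interpolation fact.

> **(I)** Let $0=s_0<s_1<\dots$ be a finite or divergent sequence. Let $o_0=0$, $|o_r|\le1$ and $|o_{r+1}-o_r|\le\frac\rho2(s_{r+1}-s_r)$. Then there is a smooth clock with drift $\rho$ which satisfies (4) and $\theta(s_r)=s_r+o_r$ for all $r$.

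To see this, join consecutive values of $\theta(s)-s$ by a smooth monotone step which is flat at both ends and whose slope is at most twice its mean slope. After the last point, if there is one, keep $\theta(s)-s$ constant.

Call $\lceil N/2\rceil$ of the first $N-1$ subsystems *passive* and give them exact clocks. For a passive $v$, let $T_v\subset S_v$ consist of the sending times which are at distance at least $\delta$ from all other packets of passive subsystems. We call these times *targets*. The sets $T_v$ are disjoint and their union is $\delta$-separated. To block $v$ in round $n$, it suffices to move a packet of a non-passive subsystem onto each point of $T_v\cap I_n$.

The following count is only a guide to the order of magnitude. A typical $v$ has at most about $\mu=1/(N\delta)$ targets per round. About $dN$ subsystems have a packet within distance $d$ of a given instant, so displacements $d\approx\mu/N$ should suffice. Such a displacement occupies a clock for a time $d/\rho$. Blocking can then go on forever if $\mu d/\rho\lesssim N$, that is, if $\mu\lesssim\sqrt\rho N$. The difficulty is that the clocks near a target may all have been used recently. This is resolved in the proof of the next lemma, which is given in the Appendix.

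**Lemma 2.** *There are absolute constants $c>0$ and $N_*$ with the following property. Let $N\ge N_*$, $N^{-2}\log^4N\le\rho\le1/2$ and $1/\delta\le c\sqrt\rho N^2$. Then for arbitrary sets $S_1,\dots,S_{N-1}\subset\mathbb R_+$ there are smooth clocks with drift $\rho$, satisfying (4), such that some subsystem is blocked in every sufficiently late round.*

**Theorem 1.** *Let Assumption 2 hold. Then $B(N,\rho)\ge N-2$ for all $N\ge3$ and all $\rho\in[0,1/2]$. If $N\ge N_*$ and $N^{-2}\log^4N\le\rho\le1/2$, then*
$$B(N,\rho)\ge c\sqrt\rho\,N^2 .$$
*Below either bound, every scheme admits an exponentially diverging solution.*

*Proof.* Let $1/\delta<N-2$ and take exact clocks. In each round at most $1/\delta+1<N-1$ packets of the first $N-1$ subsystems avoid a collision, so one of these subsystems is blocked. For the second bound take the clocks of Lemma 2. In both cases Lemma 1 applies with $n_1=\infty$. ∎

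**Remark 3.** For clocks with drift $\rho$, the coefficients in (5) satisfy $|\lambda_i-1|\le2\rho$. Theorem 1 thus remains true if the designer knows the model (5) exactly, apart from an error of size $2\rho$ in these coefficients.

Without timers the situation is much worse.

**Theorem 2.** *Let Assumption 2 hold, and let $N\ge3$ and $\delta>0$. Then no scheme of timer-free rules is stabilizing, even for $\rho=0$.*

*Proof.* Since the rules are timer-free, Lemma 1 may be applied with any functions satisfying (4), whatever the true clocks are. Taking $n_1=n_0$ large shows that $y_*$ can be observed for an arbitrarily long time. If $S_1$ or $S_2$ has infinitely many points in a bounded interval, the scheme is therefore not stabilizing. Assume that this is not the case.

For $n\ge1$ let $k_n=\min\{|S_1\cap I_n|,|S_2\cap I_n|\}$. Pair the first $k_n$ points of $S_1\cap I_n$ with the first $k_n$ points of $S_2\cap I_n$, in increasing order. If $k_n=0$ or $n=0$, use the single pair $(2n,2n)$ instead. We obtain pairs $(a_r,b_r)$ which increase strictly in both coordinates, and any two consecutive pairs lie in a common interval of length $3$.

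Choose smooth nondecreasing functions with $\phi_1(a_r)=b_r$ and $\phi_2(b_r)=a_r$. Set $\theta_i(s)=(s+\phi_i(s))/2$ for $i=1,2$, and $\theta_i=\mathrm{id}$ otherwise. Then (4) holds and $\theta_1(a_r)=\theta_2(b_r)$. In each round $n\ge1$, whichever of the subsystems 1 and 2 has fewer packets is blocked. Lemma 1 gives a diverging solution. ∎

The triggers of [6] give more than convergence, since they make $\|x\|$ decrease. The next result shows what it costs to retain even a weak form of this property.

**Theorem 3.** *Let Assumption 2 hold, and let $N\ge5$, $0<\rho\le1/2$ and $\delta\le1$. For every scheme there are a system in $\mathcal S_N$, clocks with drift $\rho$, a solution and times $t_0\le t_1$ such that*
$$\|x(t_1)\|\ge\eta^{-1}e^{N^2\delta/10-6}\,\|x(t_0)\|>0 .$$

*Proof.* Put $r=\lfloor N^2\delta/20\rfloor$, $n_0=\lceil1/\rho\rceil$ and $n_1=n_0+r$. Consider a round $n_0\le n<n_1$. If some $S_j\cap I_n$ is empty, then $j$ is blocked.

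Otherwise choose a passive $v$ with
$$|T_v\cap I_n|\le\frac{1/\delta+1}{N/2}\le\frac4{N\delta}.$$
For each of its targets $t$ in this round, take a non-passive $j<N$ which has not been used before and a point $s\in S_j\cap I_n$. Prescribe $\theta_j(s)=t$. This is possible by (I), because $|t-s|<1$ and $s\ge2/\rho$.

At most $4r/(N\delta)\le N/5$ subsystems are used in total, and that many are available. Lemma 1 with $t_1=t_0+2r$ now gives $\|x(t_1)\|\ge\eta^{-1}e^{2r-4}\|x(t_0)\|$. ∎

Hence an estimate $\|x(t_1)\|\le\Gamma\|x(t_0)\|$ for all $t_0\le t_1$ forces $1/\delta\ge N^2/(60+10\log(\eta\Gamma))$, however small the positive drift is.

## 6 On schedules which attain the bound

We now show that the order in Theorem 1 is exact. Assumption 2 is not needed for the construction. Each subsystem sends one burst of packets per frame. The positions of the bursts ensure that in most frames few bursts overlap. The pattern inside a burst ensures that a few overlapping bursts cannot destroy it.

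### 6.1 Frames

Let $h>0$ and an integer $K$ be given, and put $w=h/K$. Divide both real and local time into *slots* $[rw,(r+1)w)$ and *frames* $[nh,(n+1)h)$. A *superframe* is an interval $[nK^2h,(n+1)K^2h)$.

In its local frame $n$, subsystem $j$ *uses* the local slot $nK+c_j(n)$, where $c_j(n)\in\{0,\dots,K-1\}$. It is *present* in a real slot if, at some instant of that slot, its clock is in a slot it uses. Given $M>0$, a real slot is *crowded* if more than $M$ subsystems are present in it. A real frame is crowded if it contains a crowded slot.

**Lemma 3.** *Let $0<\beta<1$, $K\ge5$, $2\rho K^2\le1$, $K\log(K+1)\le N$ and $M=(8+24/\beta)N/K$. Then there are $K^2$-periodic sequences $c_1,\dots,c_N$ such that, for all clocks with drift $\rho$, each real superframe contains at most $\beta K^2$ crowded frames.*

### 6.2 Bursts

**Lemma 4.** *Let $k,\ell\ge1$ be integers, and let $p>k+2$ be a prime with $p^k\ge N$. Put $q=2p^2$ and assume $2\rho q\le1$. Then there are sets $G_1,\dots,G_N\subset\{0,\dots,q^\ell-1\}$, each of size $p^\ell$, with the following property. For $i\ne j$, all $s,s'\ge0$ and all clocks with drift $\rho$, at most $(3(k+1))^\ell$ pairs $(b,b')\in G_i\times G_j$ satisfy*
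$$|\theta_i(s+2\delta b)-\theta_j(s'+2\delta b')|<\delta . \tag{6}$$

Both lemmas are proved in the Appendix.

### 6.3 Stabilization

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there are constants $C$ and $N^*$, depending only on $\varepsilon,\eta,L$, with the following property. Let*
$$N\ge N^*,\qquad N^{-2+\varepsilon}\le\rho\le N^{-\varepsilon},\qquad1/\delta\ge C\sqrt\rho N^2 .$$
*Then there is a stabilizing scheme whose local sending times are periodic and independent of the state. All its solutions satisfy*
$$\|x(t)\|\le e^{6L+1+1/\rho}\,e^{-t/4}\,\|x(0)\| .$$

*Proof.* *The schedule.* Choose an integer $\nu$ so large that $h=2/\nu$ and $H=3h$ satisfy
$$(2+3L)H\le1,\qquad3\eta LHe^{6L}\le e^{-1}. \tag{7}$$
Put $\beta=1/(2\nu(6L+1))$ and $K=\lfloor(2\rho)^{-1/2}\rfloor$. For large $N$ we have $\frac12\rho^{-1/2}\le K\le N^{1-\varepsilon/2}$, and Lemma 3 applies. Its value of $M$ is of order $\sqrt\rho N$ and is at least $N^{\varepsilon/2}$.

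Put $\ell=\lceil3/\varepsilon\rceil$ and $k=\lceil2\ell/\varepsilon\rceil$. By Bertrand's postulate there is a prime $p$ with
$$3(k+1)(4M)^{1/\ell}<p\le6(k+1)(4M)^{1/\ell}. \tag{8}$$
Then $p^k\ge M^{2/\varepsilon}\ge N$ and $q=O(N^{2\varepsilon/3})$, so Lemma 4 applies for large $N$. Moreover $q^\ell=O(M^2)$, and hence $Kq^\ell=O(\sqrt\rho N^2)$. For a suitable $C$ we therefore have $2\delta q^\ell\le w/2$, and in particular $\delta\le w/8$.

In each slot $r$ which it uses, subsystem $j$ sends a *burst* of packets at the local times $(r+\frac14)w+2\delta b$, $b\in G_j$. Any two of its own packets are at least $\delta$ apart in real time.

*Delivery.* Suppose that no crowded frame meets the real interval $(t-H,t)$, where $t\ge H$. We claim that each subsystem $i$ has a packet which is sent and delivered in $[t-H,t]$.

This interval has local length at least $2h$, so it contains a whole local frame of $i$. Let $r$ be the slot used in that frame. Every packet which collides with the corresponding burst starts in
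$$W=\big(\theta_i((r+\tfrac14)w)-\delta,\ \theta_i((r+\tfrac34)w)+\delta\big).$$
The interval $W$ lies in $(t-H,t)$ and has length at most $w$. It meets at most two real slots, and neither is crowded. Thus at most $2M$ other subsystems send in $W$.

Each of them contributes at most two bursts, since three bursts would enclose a whole local frame. By Lemma 4 and (8), at most $4M(3(k+1))^\ell<p^\ell$ packets of our burst are lost. A surviving packet is delivered within $W$, which proves the claim.

*Stability.* Let
$$Y(t)=\max\Big\{\|\hat x(t)\|,\ \sup_{\max\{0,t-\delta\}\le u\le t}\|x(u)\|\Big\}.$$
For $t\ge t_0$, both $\|x(t)\|$ and $\|\hat x(t)\|$ are bounded by $\max\{Y(t_0),\sup_{[t_0,t]}\|x\|\}$. By (3), each $|\dot x_i|$ is at most $3L$ times this quantity. Gronwall's inequality gives
$$Y(t)\le e^{3L(t-t_0)}Y(t_0). \tag{9}$$

Divide real time into *blocks* of length $2$, each consisting of $\nu$ frames. Call a block *good* if it contains no crowded frame. Let $[t_0,t_0+2)$ be good and let $t\in[t_0+H,t_0+2]$. By the claim, each $\hat x_j(t)$ is a sample taken in $[t-H,t]$. Hence, by (7) and (9),
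$$\eta\|e(t)\|\le3\eta LHe^{6L}Y(t_0)\le e^{-1}Y(t_0).$$
Whenever $\|x(t)\|>e^{-1}Y(t_0)$, the premise of (2) holds for every $i$ with $|x_i|=\|x\|$. Thus $\frac d{dt}\|x\|\le-\|x\|$ at almost all such times. For $t\in[t_0+2-H,t_0+2]$ it follows that
$$\|x(t)\|\le\max\{e^{3LH-(2-2H)},\,e^{-1}\}\,Y(t_0)=e^{-1}Y(t_0).$$
The samples in $\hat x(t_0+2)$ are taken in this interval, and $\delta\le H$. So $Y(t_0+2)\le e^{-1}Y(t_0)$.

In any other block, $Y$ grows by a factor of at most $e^{6L}$. By Lemma 3, at most $\beta(\nu n+K^2)$ of the first $n$ blocks fail to be good. Therefore
$$Y(2n)\le\exp\big(-n+(6L+1)\beta(\nu n+K^2)\big)Y(0)\le e^{-n/2+1/\rho}\|x(0)\| .$$
Together with (9) this yields the estimate. ∎

**Corollary 1.** *Let Assumption 2 hold, fix $a>0$ and let $N\to\infty$. Then*
$$B(N,N^{-a})=\Theta(N^{2-a/2})\quad\text{if }a<2,\qquad B(N,N^{-a})=N^{1+o(1)}\quad\text{if }a\ge2 .$$

*Proof.* The lower bounds are those of Theorem 1. For $a<2$ apply Theorem 4 with $\varepsilon=\frac12\min\{a,2-a\}$. For $a\ge2$ use the scheme designed for the larger drift $N^{-2+\varepsilon}$, with $\varepsilon>0$ arbitrary. ∎

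**Remark 4.** The constant in the estimate of Theorem 4 is very large. By Theorem 3, under Assumption 2 some growth of this kind is unavoidable. At a bandwidth of order $\sqrt\rho N^2$, every scheme has transients which are exponentially large in $\rho^{-1/2}$.

## 7 Conclusion

We have measured the cost of collisions for deterministic triggers which use only the local state and a local clock. The results hold in the worst case over a small-gain class with a large error gain. For large $N$ and $N^{-2+\varepsilon}\le\rho\le N^{-\varepsilon}$, the required bandwidth has order $\sqrt\rho N^2$, and it is attained without any event-triggering. Without timers no bandwidth suffices for three or more subsystems.

For a fixed $\rho>0$ and $N\to\infty$ we have proved only lower bounds, and for $0<\rho\le N^{-2}$ a factor $N^{o(1)}$ remains undetermined. The lower bounds do not cover randomized rules, acknowledgments or carrier sensing. They also rely on a subsystem with $N-1$ neighbors, so interconnection graphs of bounded degree may behave differently.

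## A Appendix

### A.1 Proof of Lemma 2

Throughout, $c$ is a sufficiently small absolute constant and $N$ is sufficiently large. Put $m=\sqrt\rho N$, so that $\log^2N\le m\le N$ and $1/\delta\le cmN$.

*Parameters.* Let $\mu_l=16cm\,64^{-l}$, and let $\ell\ge0$ be the largest index with $\mu_\ell\ge1$. Then $2^\ell\le m^{1/6}$. For $0\le l\le\ell$ define
$$N_l=\lfloor2^{-l}N/10\rfloor\ge2^{-l}N/20,\qquad a_l=\mu_l+\log N .$$
We have $80a_l/N_l\le1600(16c+N^{-5/6}\log N)\le1$. Hence we may set
$$d_l=1/\lfloor N_l/(80a_l)\rfloor,\qquad R_l=\lfloor4d_l/\rho\rfloor ,$$
and these numbers satisfy
$$80a_l\le N_ld_l\le160a_l,\qquad R_l\le\frac{640a_l}{\rho N_l}. \tag{10}$$

From the non-passive subsystems $j<N$ form two disjoint *teams*. Each team consists of disjoint groups of sizes $N_0,\dots,N_\ell$. This takes at most $2N/5$ subsystems. All remaining subsystems get exact clocks.

Divide the rounds into *periods* of $P=\lceil2/\rho\rceil\le N^2$ consecutive rounds. The first period is not used, and the teams serve the later periods alternately.

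A round $n$ in which some $S_j\cap I_n$ is empty already has a blocked subsystem, and we skip it. In every other round fix points $s_{j,n}\in S_j\cap I_n$. For each $l$, divide $I_n$ into half-open *$l$-cells* of length $d_l$.

*Spreading the team.* Fix a period. For each member $j$ of the serving team choose a shift $U_j\in[-1,1]$, to be kept for the whole period. In round $n$, a member $j$ of group $l$ *belongs* to the $l$-cell containing $s_{j,n}+U_j$, if there is one. We claim that the shifts can be chosen so that, in every round of the period which is not skipped,
$$\text{at least }N_ld_l/4\text{ members of group }l\text{ belong to each }l\text{-cell}. \tag{11}$$

Take the shifts independent and uniform. The number in question is then binomial with mean $N_ld_l/2\ge40\log N$. By Chernoff's bound it falls below half its mean with probability at most $N^{-5}$. The period contains at most $PN\le N^3$ cells, so the claim follows.

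*Choosing the blocked subsystem.* We treat the rounds of the period in order, and we use at most $\mu_l$ members of group $l$ in each round. A member of group $l$ is *tired* if it was used in one of the preceding $R_l$ rounds of the period, and *rested* otherwise. At most $\mu_lR_l$ members of group $l$ are tired.

Call an $l$-cell *depleted* if fewer than $\mu_l$ rested members belong to it. By (10) and (11), at least $N_ld_l/8$ tired members belong to such a cell. So the union $E_l$ of the depleted $l$-cells has length at most $8\mu_lR_l/N_l$.

The targets are $\delta$-separated, so an $l$-cell contains at most $cmNd_l+1\le2cmNd_l$ of them. There are at least $N/2$ passive subsystems. For a uniformly random passive $v$ we obtain
$$\mathbb E\,|T_v\cap I_n|\le4cm=\mu_0/4,\qquad\mathbb E\,|T_v\cap E_l|\le32cm\,\mu_lR_l/N_l .$$
Use Markov's inequality, (10) and $\rho N_l^2\ge4^{-l}m^2/400$. With an absolute constant $C_1$ this gives
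$$\sum_{l=0}^\ell\mathbb P\big(|T_v\cap E_l|>\mu_{l+1}\big)\le\sum_{l=0}^\ell\frac{2048\,cmR_l}{N_l}\le C_1c\sum_{l=0}^\ell\frac{4^la_l}m\le C_1c\,\big(18c+2m^{-2/3}\log N\big)\le\frac12 .$$
Also $\mathbb P(|T_v\cap I_n|>\mu_0)\le1/4$. Hence there is a passive $v$ with
$$|T_v\cap I_n|\le\mu_0,\qquad|T_v\cap E_l|\le\mu_{l+1}\quad(0\le l\le\ell).$$
As $\mu_{\ell+1}<1$, no target of $v$ lies in $E_\ell$.

Assign each $t\in T_v\cap I_n$ to the smallest $l$ with $t\notin E_l$. A target assigned to $l\ge1$ lies in $E_{l-1}$, so at most $\mu_l$ targets are assigned to each $l$. Each of them lies in an $l$-cell with at least $\mu_l$ rested members. We can therefore give each target $t$ its own rested member $j$ of that cell, and prescribe $\theta_j(s_{j,n})=t$. This blocks $v$ in round $n$.

*The clocks.* It remains to check the hypothesis of (I) for a member $j$ of group $l$. It has at most one prescription per round. Each prescribed offset $t-s_{j,n}$ has modulus less than $1$ and lies within $d_l$ of the current shift $U_j$.

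Two prescriptions in the same period have offsets which differ by at most $2d_l$. Their rounds differ by at least $R_l+1$, so their local times differ by at least $2R_l+1\ge4d_l/\rho$.

Two prescriptions in different periods have offsets which differ by at most $2$. A whole period lies between them, so their local times differ by at least $2P\ge4/\rho$. The same holds for the origin and the first prescription. Thus (I) provides the required clocks. ∎

### A.2 Proof of Lemma 3

The offset $o_j(t)=(t-\theta_j^{-1}(t))/w$ has Lipschitz constant $2\rho/w$. Divide a real superframe into $K$ *epochs* of $K^2$ slots each. During an epoch, $o_j$ changes by at most $2\rho K^2\le1$.

Let $o_{j,\kappa}$ be the integer part of $o_j$ at the start of epoch $\kappa=0,\dots,K-1$. Then $|o_{j,\kappa+1}-o_{j,\kappa}|\le1$. Let $\kappa(r)$ be the epoch of the real slot $r$. If $j$ is present in $r$, then it uses one of the four local slots
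$$r-o_{j,\kappa(r)}+z,\qquad z\in\{-2,-1,0,1\}. \tag{12}$$
The schedule will have period $K^3$ slots. We may therefore read (12) modulo $K^3$ and take $0\le r<K^3$.

Put $Q=\lceil\beta K^2\rceil$. A *pattern* consists of the residues $o_{j,0}$ modulo $K^3$, the increments $o_{j,\kappa+1}-o_{j,\kappa}$, and a set $X$ of $Q$ slots lying in distinct frames. The number of patterns is at most
$$(K^33^K)^N(K+1)^{K^2}\le e^{5NK}.$$
For a given pattern, let $Z$ be the number of triples $(j,r,z)$ with $r\in X$ for which $j$ uses the slot (12). If some superframe has $Q$ crowded frames, then $Z>MQ$ for some pattern.

Choose the values $c_j(n)$, $0\le n<K^2$, independently and uniformly, and fix a pattern. Then $\mathbb EZ=4NQ/K$. Moreover $Z$ is a sum of independent terms, one for each pair $(j,n)$, which counts the pairs $(r,z)$ such that (12) equals $nK+c_j(n)$.

Each term is at most $4$. Indeed, $|o_{j,\kappa}-o_{j,0}|\le K-1$, so a given value of (12) confines $r$ to a cyclic interval of $2K+2$ slots. This interval meets at most four frames, and $r$ determines $z$. Consequently
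$$\mathbb E\,e^{Z/4}\le\exp\big((e-1)\mathbb EZ/4\big)\le e^{2NQ/K},$$
and
$$\mathbb P(Z>MQ)\le\exp(2NQ/K-MQ/4)=\exp\big(-6NQ/(\beta K)\big)\le e^{-6NK}.$$
By the union bound, some choice of the $c_j$ has $Z\le MQ$ for all patterns. For this choice every superframe has at most $Q-1\le\beta K^2$ crowded frames. ∎

### A.3 Proof of Lemma 4

Give the subsystems distinct polynomials over $\mathbb F_p$ of the form
$$\pi_j(y)=y^{k+2}+a_{j,k}y^k+\dots+a_{j,1}y .$$
This is possible as $p^k\ge N$. Represent their values in $\{0,\dots,p-1\}$, and put
$$D_j=\{2py+\pi_j(y):0\le y<p\}\subset\{0,\dots,q-1\}.$$

For $i\ne j$, each integer has at most $k+1$ representations as $z-z'$ with $z\in D_i$ and $z'\in D_j$. To see this, note that the difference determines both $u=y-y'$ and $u'=\pi_i(y)-\pi_j(y')$, since $|u'|<p$. So $y$ is a root of $\pi_i(y)-\pi_j(y-u)-u'$ over $\mathbb F_p$, a polynomial of degree at most $k+1$. If $u\ne0$, its coefficient of $y^{k+1}$ is $(k+2)u\ne0$. If $u=0$, it is nonconstant because $\pi_i\ne\pi_j$. In both cases it has at most $k+1$ roots.

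Let $G_j$ be the set of numbers $\sum_{l=0}^{\ell-1}z_lq^l$ with all digits $z_l\in D_j$. If $(b,b')$ and $(\bar b,\bar b')$ both satisfy (6), the drift bound gives
$$|(b-b')-(\bar b-\bar b')|<1+\rho\big(|b-\bar b|+|b'-\bar b'|\big). \tag{13}$$

Suppose that $b,\bar b$ agree in all digits above position $l$, and that $b',\bar b'$ do so as well. Then the right-hand side of (13) is at most $1+2\rho q^{l+1}\le1+q^l$. The left-hand side is an integer, so it is at most $q^l$. The digits below position $l$ contribute at most $2(q^l-1)$ to it in modulus. Hence
$$|(z_l-z_l')-(\bar z_l-\bar z_l')|\le2 .$$

Once the higher digits are fixed, the difference $z_l-z_l'$ thus takes at most three values among the pairs satisfying (6). The pair $(z_l,z_l')$ then takes at most $3(k+1)$ values. Multiplying over $l=\ell-1,\dots,0$ gives the bound. ∎
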